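# LP gap thresholds for approximating maximum quasi-cliques

Claude

*Autonomous unpublished manuscript*

**Abstract** For a fixed rational $\gamma\in(0,1)$, a $\gamma$-quasi-clique is a vertex set of edge density at least $\gamma$. On real-life networks, the linear programming (LP) bound of Veremyev, Prokopyev, Butenko and Pasiliao often exceeds the maximum quasi-clique size $\omega$ by only a few units. We ask how large this additive gap can be before the problem becomes hard to approximate. We give a randomized polynomial-time approximation scheme for graphs whose gap is at most $\omega^\beta$. It works for $\beta<1/2$ at every density, for $\beta<5/8$ if $\gamma$ is not of the form $1-1/j$, and for $\beta<2/3$ if $\gamma<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $1/2$ is optimal for $\gamma=1-1/j$ with $j\ge3$, and the exponent $2/3$ is optimal for every dyadic $\gamma<1/2$. In the latter case, any larger exponent makes the problem NP-hard to approximate within some power of the number $n$ of vertices. For these two families and under the same assumption, we also determine the best ratio for deleting the fewest vertices to leave a quasi-clique: it is $n^{1/2}$ and $n^{1/3}$, respectively, up to an arbitrarily small change in the exponent. For other densities our bounds do not match.

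**Keywords** Quasi-clique · Clique relaxation · Integrality gap · Approximation scheme · Hardness of approximation · Positive discrepancy

## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices, and let $e(S)$ count the edges inside $S\subseteq V$. The set $S$ is a *$\gamma$-quasi-clique* if $e(S)\ge\gamma\binom{|S|}{2}$. We write $\omega_\gamma(G)$ for the largest size of such a set, and $\delta_\gamma(G)=n-\omega_\gamma(G)$ for the fewest vertices whose deletion leaves one. Throughout, $\gamma\in(0,1)$ is a fixed rational number. Computing $\omega_\gamma(G)$ is NP-hard for every such $\gamma$ [14]. Exact and parameterized algorithms can be found in [10,16,18].

Veremyev et al. [16] proposed four mixed integer programming (MIP) models for the problem. Model **F3** has the strongest LP relaxation of the four. Denote its value by $\omega_{LP}(G)$, and put
$$\operatorname{gap}(G)=\omega_{LP}(G)-\omega_\gamma(G).$$
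In the experiments of [16] on eight large networks, the gap is below 10 in every solved case, while $\omega_\gamma(G)$ reaches 289. The authors attribute the success of their models to this tightness. It is natural to ask whether a small gap is in itself a reason for tractability, and how small it must be.

For cliques, the closest result is due to Walteros and Buchanan [17]. They solve the problem in polynomial time when the clique number is within $O(\log n)$ of the degeneracy. That result has no exact counterpart for **F3**, since the quasi-clique problem is NP-hard even when the gap is below 2 (Proposition 2). For approximation, however, polynomially large gaps can be tolerated, and the limit depends on $\gamma$.

Call $\gamma$ a *Turán density* if $\gamma=1-1/j$ for an integer $j\ge2$, and *dyadic* if its denominator is a power of two. Define
$$\beta_\gamma=\begin{cases}2/3,&\gamma<1/2,\\ 1/2,&\gamma\text{ is a Turán density},\\ 5/8,&\text{otherwise.}\end{cases}$$
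Our contributions are the following.

(i) For every $\beta<\beta_\gamma$ there is a randomized polynomial-time approximation scheme (PTAS) on graphs with $\operatorname{gap}(G)\le\omega_\gamma(G)^\beta$ (Sect. 3.3). No other assumption on $G$ is needed, and $\omega_\gamma(G)$ may be much smaller than $n$.

(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $\beta_\gamma$ is optimal for all dyadic $\gamma<1/2$ and for all Turán densities other than $1/2$. For every $\gamma$, an exponent above $3/4$ makes the problem NP-hard to approximate within some power of $n$. For dyadic $\gamma$, an exponent above $2/3$ does so (Sect. 4).

(iii) The deletion number $\delta_\gamma(G)$ can be approximated within $n^{1-\beta_\gamma+\varepsilon}$ in randomized polynomial time. For the two families in (ii), the ratio $n^{1-\beta_\gamma-\varepsilon}$ is NP-hard. By comparison, $\gamma=1$ gives vertex cover in the complement, which has a 2-approximation.

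The exponents arise as follows. If the gap is $g$, we find either a quasi-clique of nearly optimal size or a set of nearly optimal size that misses the density requirement by $O(g^2)$ edges. Deleting suitable vertices among $h$ random ones recovers about $h^{2\beta_\gamma}$ edges. So the shortfall can be repaired as long as $g^2$ is well below $\omega_\gamma(G)^{2\beta_\gamma}$.

The recovery step is a constructive form of a *positive discrepancy* bound. The exponents $4/3$ and $5/4$ for dense graphs come from Räty, Sudakov and Tomon [15], Jin et al. [9] and Janzer, Tomon and Yip [8]; see also [19,20]. We claim no novelty for these exponents. We also use the exhaustive sampling of Arora, Karger and Karpinski [1] and Maurey's sampling argument, which Barman [3] applied to dense subgraphs. To our knowledge, neither the thresholds in (ii) nor the ratios in (iii) were known.

## 2 The model and its LP gap

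The LP relaxation of **F3** [16], with the trivial bounds $1$ and $n$ on the solution size, is
$$\begin{aligned}\omega_{LP}(G)=\max\ &\sum_{v\in V}x_v\\ \text{s.t. }&\sum_{uv\in E}y_{uv}\ge\gamma\sum_{k=1}^n\binom k2 z_k,\qquad y_{uv}\le x_u,\ \ y_{uv}\le x_v\quad\forall uv\in E,\\ &\sum_{v\in V}x_v=\sum_{k=1}^nkz_k,\qquad\sum_{k=1}^nz_k=1,\qquad 0\le x\le1,\ \ y,z\ge0.\end{aligned}$$
Our algorithms use only the following property of this bound.

**Proposition 1** *Let $\ell=\lfloor\omega_{LP}(G)\rfloor$. Then*
$$2e(U)<\gamma\ell|U|\quad\text{whenever }|U|>\ell.\tag{1}$$
*In particular, an orientation of $G$ with all out-degrees at most $\ell$ can be found in polynomial time.*

*Proof* Suppose that $U$ violates (1). Give the value $(\ell+1)/|U|$ to the variables of all vertices and edges inside $U$, set $z_{\ell+1}=1$, and set all other variables to zero. This solution is feasible and has value $\ell+1$, a contradiction. It follows that every subgraph has a vertex of degree less than $\ell$. Remove such vertices one at a time, orienting each edge away from the endpoint removed first. □

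**Proposition 2** *Computing $\omega_\gamma(G)$ is NP-hard on graphs with $\operatorname{gap}(G)<2$.*

*Proof* Let $H$ have $m$ vertices, with $m$ large, and ask whether it has a clique of size $\kappa\le m$. Put $k=m^3$. Let $F$ be a graph with $k-\kappa$ vertices and $\lceil\gamma\binom k2\rceil-\binom\kappa2$ edges whose degrees differ by at most one. These degrees exceed $m^2$. Let $G$ be the disjoint union of $F$ and $H$.

Since $|E|<\gamma\binom{k+1}2$, Theorem 1(ii) of [16] gives $\omega_{LP}(G)<k+1$. The vertices of $F$ together with any $\kappa-1$ vertices of $H$ form a quasi-clique, so the gap is below 2. A $k$-set that omits a vertex of $F$ loses more edges than $H$ contains, and is not a quasi-clique. Hence $\omega_\gamma(G)=k$ exactly when $H$ has a clique of size $\kappa$. □

Let $A$ be the adjacency matrix and $J$ the all-ones matrix. We work with
$$K=A-\gamma(J-I),\qquad K(x)=x^TKx,\qquad K(S)=K(\mathbf 1_S)=2e(S)-\gamma|S|(|S|-1).$$
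Thus $K$ has zero diagonal, and $S$ is a quasi-clique exactly when $K(S)\ge0$. Implicit constants may depend on $\gamma$, $\beta$ and $\varepsilon$.

## 3 Approximation algorithms

### 3.1 Finding a surplus of edges

We use two known results.

**Fact A** (Charikar and Wirth [4], with semidefinite duality) *Let $K$ be a symmetric matrix of order $h\ge2$ with zero diagonal, and let $\Lambda=\min\{\sum_vy_v: K\preceq\operatorname{diag}(y)\}$. A randomized polynomial-time algorithm finds $z\in\{\pm1\}^h$ with $\mathbb E K(z)=\Omega(\Lambda/\log h)$.*

**Fact B** (Jin et al. [9, Theorem 1.4]) *Let $0<\mu<1/4$ and $\delta>0$, and let $h$ be sufficiently large. A graph on $h$ vertices with least eigenvalue at least $-h^\mu$ can be made a disjoint union of cliques by changing at most $\delta h^2$ pairs.*

The first case of the next lemma is a variant of the known bound $\Omega(d^{1/3})$ for the second eigenvalue of a $d$-regular graph of density bounded below $1/2$ [2,15].

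**Lemma 1** *Suppose that $\gamma$ is not a Turán density and $0<\mu<2\beta_\gamma-1$. There is $\eta>0$ such that, for large $h$, no graph on $h$ vertices with density at least $\gamma-\eta$ satisfies $K\preceq h^\mu I$.*

*Proof* Suppose that a graph of density $p\ge\gamma-\eta$ satisfies this inequality.

First let $\gamma<1/2$, so that $\mu<1/3$. The matrix $h^\mu I-K$ is positive semidefinite, with entries $\gamma-1$ on edges and $\gamma$ on non-edges. By the Schur product theorem, the cubes of its entries have nonnegative sum:
$$h^{1+3\mu}+h(h-1)\big[\gamma^3(1-p)-(1-\gamma)^3p\big]\ge0.$$
The bracket decreases in $p$ and equals $-\gamma(1-\gamma)(1-2\gamma)<0$ at $p=\gamma$. For small $\eta$ and large $h$ this is a contradiction.

Now let $1-1/j<\gamma<1-1/(j+1)$ with $j\ge2$, so that $\mu<1/4$. Choose $\eta$ with $\gamma-3\eta\ge1-1/j$. The adjacency matrix of the complement is
$$(1-\gamma)(J-I)-K\succeq-(h^\mu+1)I.$$
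By Fact B, applied with an exponent between $\mu$ and $1/4$, our graph differs from a complete multipartite graph in at most $\delta h^2$ pairs. Here $\delta>0$ is a constant as small as we wish.

Let $p_1\ge p_2\ge\cdots$ be the relative sizes of the parts. Comparing densities gives $\sum_ip_i^2\le1/j-\eta$. With $\rho=\sum_{i>j}p_i$ we also have $\sum_ip_i^2\ge(1-\rho)^2/j$, so $\rho\ge\eta$.

Put $\eta'=\eta/(2j+2)$. There are disjoint unions of parts $W_1,\dots,W_{j+1}$, each of size at least $\eta'h$. Indeed, if $p_j\ge\eta'$, take the $j$ largest parts and the union of the others. Otherwise, greedily collect the parts after the $j$th into groups of relative size in $[\eta',2\eta')$.

Let $x$ equal $1/((j+1)|W_i|)$ on $W_i$ and zero elsewhere. Its entries sum to one and are at most $1/(\eta'h)$. Therefore
$$K(x)\ge1-\frac1{j+1}-\frac{2\delta}{\eta'^2}-\gamma,$$
which is a positive constant if $\delta$ is small. But $K(x)\le h^\mu\|x\|^2\le h^{\mu-1}/\eta'$, which tends to zero. □

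**Lemma 2** *Let $0<\beta<\beta_\gamma$. There are $\eta>0$, $h_0$ and a randomized polynomial-time algorithm with the following property. Given a graph on $h\ge h_0$ vertices with density at least $\gamma-\eta$, it returns $z\in\{\pm1\}^h$ with $\mathbb EK(z)\ge h^{2\beta}$.*

*Proof* Let $\gamma$ be a Turán density, so that $2\beta<1$, and take $\eta=\gamma/2$. A maximal matching $M$ has $\Omega(h)$ edges. Give both ends of each matching edge one random sign, and give independent signs to different matching edges and to the unmatched vertices. Then $\mathbb EK(z)=2(1-\gamma)|M|=\Omega(h)$.

Otherwise choose $\mu>0$ with $2\beta-1<\mu<2\beta_\gamma-1$, and let $2\eta<1$ be a constant given by Lemma 1. Let $y$ attain the minimum $\Lambda$ in Fact A. Since $K$ has zero diagonal, $y\ge0$. The set $W=\{v:y_v\le4\Lambda/(\eta h)\}$ omits at most $\eta h/4$ vertices, so it has density at least $\gamma-2\eta$. On $W$ we have $K\preceq(4\Lambda/(\eta h))I$. Lemma 1 now gives $\Lambda=\Omega(h^{1+\mu})$, and Fact A completes the proof. □

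### 3.2 Deleting few vertices

**Theorem 1** *Let $0<\beta<\beta_\gamma$. A randomized polynomial-time algorithm finds, with probability at least $2/3$, a $\gamma$-quasi-clique of size at least $n-O(\delta_\gamma(G)^{1/\beta})$.*

*Proof* If $K(V)\ge0$, return $V$. Otherwise try every possible value $g\ge1$ of $\delta_\gamma(G)$ and return the largest quasi-clique found. We analyze the correct value.

Let $T^*$ be an optimal deletion set. Let $T_0$ consist of $g$ vertices of smallest degree, and put $U=V\setminus T_0$. Then
$$e(U)\ge|E|-\sum_{v\in T_0}\deg(v)\ge|E|-\sum_{v\in T^*}\deg(v)=e(V\setminus T^*)-e(T^*).$$
Since $|U|=|V\setminus T^*|$, this gives
$$K(U)\ge-g^2.\tag{2}$$

Take $\eta,h_0$ from Lemma 2 and put $h=\lceil Cg^{1/\beta}\rceil$, where $C\ge h_0$ is a large constant. If $|U|<h$, a single vertex meets the required bound. Otherwise, by (2) and $h\ge Cg$, the density of $U$ is at least $\gamma-\eta/2$.

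Choose a uniformly random $h$-subset $R\subseteq U$. Its expected density is that of $U$, so with probability at least $\eta/2$ its density is at least $\gamma-\eta$. In that event, obtain $z\in\{\pm1\}^R$ from Lemma 2. Otherwise choose $z$ uniformly at random, which gives expected value zero for $K(z)$. Extend $z$ by zeros. Overall, $\mathbb EK(z)\ge\eta h^{2\beta}/2$.

Finally, choose a uniformly random sign $\sigma$ and delete $T=\{v\in R:z_v=\sigma\}$. We have $\mathbf 1_{U\setminus T}=x-\sigma z/2$, where $x=\mathbf 1_U-\mathbf 1_R/2$. By symmetry, $\mathbb E\,x_ux_v$ is the same number in $[0,1]$ for all distinct $u,v\in U$. Hence (2) gives $\mathbb EK(x)\ge-g^2$, and
$$\mathbb EK(U\setminus T)=\mathbb EK(x)+\tfrac14\mathbb EK(z)\ge-g^2+\tfrac18\eta C^{2\beta}g^2\ge1$$
for large $C$. Since $K(U\setminus T)\le n^2$, the set $U\setminus T$ is a quasi-clique with probability at least $n^{-2}$. It omits at most $g+h$ vertices. Repeating the experiment $2n^2$ times proves the theorem. □

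### 3.3 An approximation scheme for small gaps

To apply Theorem 1, we must locate a set that exceeds a nearly optimal quasi-clique by only $O(\operatorname{gap}(G)+1)$ vertices. Inequality (1) makes this possible.

Fix the orientation of Proposition 1, and let $D_{uv}=1$ if $u\to v$ and $D_{uv}=0$ otherwise. Thus $x^TDx=\sum_{uv\in E}x_ux_v$. Let $d_u$ be the indicator vector of the out-neighborhood of $u$.

**Lemma 3** *Let $1\le|S|=s\le\ell$ and $p=D^T\mathbf 1_S$. For every $r\ge1$ there are $u_1,\dots,u_r\in S$ such that $\hat p=(s/r)\sum_id_{u_i}$ satisfies*
$$\sqrt s\,\|p-\hat p\|\le\ell^2/\sqrt r.\tag{3}$$

*Proof* Choose the $u_i$ independently and uniformly from $S$. Then $\mathbb E\hat p=p$. Since $\|d_u\|^2\le\ell$, we have $\mathbb E\|p-\hat p\|^2\le s^2\ell/r$. □

**Theorem 2** *Let $0<\beta<\beta_\gamma$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that always returns a $\gamma$-quasi-clique and has the following guarantee. If $\operatorname{gap}(G)\le\omega_\gamma(G)^\beta$, then with probability at least $2/3$ the output has size at least $(1-\varepsilon)\omega_\gamma(G)$.*

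*Proof* It suffices to obtain size $(1-2\varepsilon)\omega_\gamma(G)$ for rational $\varepsilon\le\gamma/40$. Set
$$r=\lceil(100/(\gamma\varepsilon))^2\rceil,\qquad r'=\lceil140r/(\gamma^2\varepsilon)\rceil.$$
The algorithm tries all values $k$ of $\omega_\gamma(G)$ and all $r$-tuples and $r'$-tuples of vertices. For each choice it runs the procedures of both cases below. It keeps the largest quasi-clique found. It also examines all sets up to a large constant size, so we may assume that $k$ is large.

Let $S$ be a maximum quasi-clique, $k=|S|$ and $g=\ell-k\le k^\beta$. For large $k$ we have $10(g+1)\le\varepsilon k$, and in particular $\ell\le1.1k$. For $v\in V$ let $d(v)$ count the neighbors of $v$ in $S$, and put
$$L=\{v\in S:d(v)<0.9\gamma k\}.$$
If $T\subseteq L$ has size $t\le\varepsilon k+1$, then
$$K(S\setminus T)=K(S)-2\sum_{v\in T}\big(d(v)-\gamma(k-1)\big)+K(T)\ge\gamma t(0.2k-2-t)\ge0.1\gamma tk.\tag{4}$$

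*Case 1: $|L|\ge\varepsilon k$.* By (4), some set $S_1$ of size $s=k-\lceil\varepsilon k\rceil$ has $K(S_1)\ge0.1\gamma\varepsilon k^2$. Let $\hat p$ be given by Lemma 3 for $S_1$. Maximize, within an additive error of one, the concave function
$$\phi(x)=\langle\hat p,x\rangle-\sqrt s\,\|D^Tx-\hat p\|\qquad\text{over }x\in[0,1]^V,\ \ \textstyle\sum_vx_v=s.$$
Every feasible $x$ has $\|x\|\le\sqrt s$, so $\phi(x)\le x^TDx$. By (3), $\phi(\mathbf 1_{S_1})\ge e(S_1)-2\ell^2/\sqrt r$. The computed vector therefore satisfies
$$K(x)\ge2x^TDx-\gamma s^2\ge K(S_1)-\gamma s-4\ell^2/\sqrt r-2\ge0.05\gamma\varepsilon k^2.$$

Form a set $X$ by including each vertex $v$ independently with probability $x_v$. Then $|X|$ has mean $s$ and variance at most $s$. Writing $\xi=\mathbf 1_X-x$, we have $K(X)=K(x)+2\langle Kx,\xi\rangle+K(\xi)$. The entries of $Kx$ are at most $s$ in absolute value, so $K(X)$ has mean $K(x)$ and variance at most $4s^3+2s^2$. By Chebyshev's inequality, with probability $1-O(1/k)$ the set $X$ is a quasi-clique of size at least $(1-2\varepsilon)k$.

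*Case 2: $|L|<\varepsilon k$.* We proceed in four steps.

(a) *Fewer than $10(g+1)$ vertices outside $S$ have $d(v)\ge0.6\gamma k$.* Suppose that there are $w\ge g+1$ such vertices. Applying (1) to their union with $S$ gives
$$\gamma k(k-1)+1.2\gamma kw<\gamma(k+g)(k+w).$$
This says $w(0.2k-g)<k(g+1)$, and so $w<10(g+1)$.

(b) *We find a set $B$ with $|B|\le5r\ell$ and $|S\setminus(L\cup B)|\le\varepsilon k$.* Apply Lemma 3 to $S$ and let $B_1$ be the support of $\hat p$. Then $|B_1|\le r\ell$, and (3) gives
$$e(S\setminus B_1)\le\sum_{v\in S\setminus B_1}p_v\le\ell^2/\sqrt r.$$
Let $B_2$ consist of the vertices outside $B_1$ with at least $0.7\gamma k$ neighbors in $B_1$, and put $B=B_1\cup B_2$. If $|B|>\ell$, then (1) gives $1.4\gamma k|B_2|<1.1\gamma k|B|$, so $|B|<\frac{14}3|B_1|$. In either case $|B|\le5r\ell$.

Each vertex of $S\setminus(L\cup B)$ has more than $0.2\gamma k$ neighbors in $S\setminus B_1$. The number of these vertices is thus at most $10\ell^2/(\gamma k\sqrt r)\le\varepsilon k$.

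(c) *We find a set $S'$ with $|S'\triangle S|\le0.1\gamma k$.* Sample $r'$ vertices of $S$ independently and uniformly. Let $\hat d(v)$ be $k$ times the fraction of the sample adjacent to $v$. Call $v$ *bad* if $|\hat d(v)-d(v)|>0.1\gamma k$. By Chebyshev's inequality this has probability at most $25/(\gamma^2r')$. So for some $r'$-tuple, $B$ contains at most $\varepsilon k$ bad vertices.

For that tuple put $S'=\{v\in B:\hat d(v)\ge0.75\gamma k\}$. A vertex of $S'\setminus S$ is either a bad vertex of $B$ or is counted in (a). A vertex of $S\setminus S'$ lies in $L$, or is counted in (b), or is a bad vertex of $B$. Hence
$$|S'\triangle S|\le3\varepsilon k+10(g+1)\le4\varepsilon k\le0.1\gamma k.$$

(d) Let $U$ consist of all vertices with at least $0.7\gamma k$ neighbors in $S'$. By (c), $U$ contains $S\setminus L$, so $|U|\ge(1-\varepsilon)k$. Moreover, $S\cap U$ is a quasi-clique by (4). Every $v\in U$ has $d(v)\ge0.6\gamma k$, so (a) gives
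$$\delta_\gamma(G[U])\le|U\setminus S|<10(g+1).$$
Apply Theorem 1 to $G[U]$ with an exponent $\beta'\in(\beta,\beta_\gamma)$. It deletes $O(k^{\beta/\beta'})$ vertices, which is at most $\varepsilon k$ for large $k$. □

## 4 Hardness of approximation

In each reduction, a large graph has a shortfall of edges that cannot be repaired cheaply. A small gadget can make up the shortfall, but only through a solution of an independent set instance. We write $\alpha(H)$ for the independence number of $H$.

### 4.1 Turán densities

**Theorem 3** *Let $\gamma=1-1/j$ with $j\ge3$. There is $\varepsilon_0>0$ such that, for every $\beta\in(1/2,1)$, it is NP-hard to distinguish $\omega_\gamma(G)\ge n-n^\beta$ from $\omega_\gamma(G)\le(1-\varepsilon_0)n$.*

*Proof* For some $\theta>0$ it is NP-hard, given a cubic graph $H$ and an integer $\kappa\ge1$, to distinguish $\alpha(H)\ge\kappa$ from $\alpha(H)\le(1-\theta)\kappa$ [5]. Components that are complete graphs can be removed, lowering $\kappa$ accordingly. Brooks' theorem then gives a proper 3-coloring of $H$ in polynomial time [11].

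Let $H$ have $m\ge\kappa$ vertices, with $m$ large. Fix an integer $C$ with $1/2+2/C<\beta$, and put
$$N=m^C,\qquad b=\lceil m\sqrt N\rceil,\qquad\Delta=\Big\lfloor\frac{\kappa b(b-1)}{2N}\Big\rfloor.$$
Then $1\le\Delta\le N$ and $mb\le N^\beta$.

Create $j$ *sides*, each with $N$ *main* vertices. For every vertex $i$ of $H$, add a block $B_i$ of $b$ vertices to the side numbered by the color of $i$. Thus $n=jN+mb$. Start from the complete $j$-partite graph on the sides and make three changes:

- add all edges inside each $B_i$;
- remove all edges between $B_i$ and $B_{i'}$ whenever $ii'\in E(H)$;
- remove a $\Delta$-regular bipartite graph $F$ between the main vertices of sides 1 and 2.

Let $S$ have $s_t$ vertices in side $t$ and $b_i$ vertices in $B_i$, and let it contain $e_F(S)$ edges of $F$. Direct counting gives
$$K(S)=\gamma|S|-\sum_{t=1}^j\Big(s_t-\frac{|S|}j\Big)^2+\Gamma-2e_F(S),\qquad\Gamma=\sum_ib_i(b_i-1)-2\sum_{ii'\in E(H)}b_ib_{i'}.$$
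The function $\Gamma$ is convex in each $b_i$, so its maximum is attained with $b_i=b$ on some set $Y$ and $b_i=0$ elsewhere. Therefore
$$\Gamma\le b(b-1)\max_Y\big(|Y|-e_H(Y)\big)\le b(b-1)\alpha(H).$$

If $\alpha(H)\ge\kappa$, take the blocks of an independent set of size $\kappa$ and add main vertices until every $s_t$ equals $N$. Then $K(S)\ge\kappa b(b-1)-2\Delta N\ge0$, so $\omega_\gamma(G)\ge jN\ge n-n^\beta$.

If $\alpha(H)\le(1-\theta)\kappa$, let $S$ be any quasi-clique. We have $e_F(S)\ge\Delta N-\Delta(n-|S|)$ and $2\Delta N\ge\kappa b(b-1)-2N$. So $K(S)\ge0$ implies
$$2\Delta(n-|S|)\ge\theta\kappa b(b-1)-n-2N\ge\tfrac12\theta\kappa b(b-1)\ge\theta\Delta N.$$
Thus $n-|S|\ge\theta N/2\ge\theta n/(2j+2)$. □

### 4.2 Graphs with little surplus

The first construction is standard.

**Lemma 4** *Given a rational $\pi\in[0,1]$ and $M\ge2$, one can construct in polynomial time a symmetric 0–1 matrix $R$ of order $M$, with zero diagonal, such that $\|R-\pi J\|=O(\sqrt M\log M)$ in operator norm.*

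*Proof* Take a prime $p\in[M,2M]$. For $u,v\in\mathbb Z_p$ let $R_{uv}=1$ if $uv\bmod p$ lies in $\{0,\dots,\lfloor\pi p\rfloor-1\}$. Expand the indicator of this interval in additive characters. The constant coefficient is within $1/p$ of $\pi$, and the absolute values of the others sum to $O(\log p)$. Each nontrivial character $\chi$ gives a matrix $(\chi(uv))$ of norm $\sqrt p$. Pass to a principal submatrix of order $M$ and clear its diagonal. □

Lemma 4 alone leads to the exponent $3/4$. To reach $2/3$ we need a one-sided eigenvalue bound of order $N^{1/3}$ at exactly the density $\gamma$. Such graphs are known at densities close to reciprocals of prime powers, from Denniston's maximal arcs and their relatives [6,7,15]. The following construction handles every dyadic density. It varies the type of a quadratic form along a linear family, in the spirit of Mathon's trace conditions [12].

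**Lemma 5** *Let $2^\nu\gamma$ be an integer. For every sufficiently large power $q$ of two, one can construct in time polynomial in $q$ a $q$-partite graph on $N=2^\nu q^3$ vertices, with classes of equal size, that has the following property. Let $K^\times$ agree with $K$ on pairs from different classes and vanish elsewhere. Then $K^\times\mathbf 1=0$ and $K^\times\preceq2^\nu qI$.*

*Proof* Let $\mathbb F=\mathbb F_q$, let $\operatorname{Tr}$ be the trace to $\mathbb F_2$, and put $\psi(t)=(-1)^{\operatorname{Tr}t}$. Recall that $\psi(t^2)=\psi(t)$. Fix $\mathcal D\subseteq\mathbb F_2^\nu$ of size $2^\nu\gamma$, and define
$$f(w)=\sum_{c\in\mathbb F_2^\nu}(\mathbf 1_{\mathcal D}(c)-\gamma)(-1)^{w\cdot c}.$$
Then $f(0)=0$ and $|f(w)|\le2^\nu$. For $\theta,\zeta\in\mathbb F^\nu$ and $w\in\mathbb F_2^\nu$, write $\theta_w=\sum_iw_i\theta_i$ and $\zeta_w=\sum_iw_i\zeta_i$.

We first choose $\theta$ so that the elements $1/\theta_w$, $w\ne0$, are defined and linearly independent over $\mathbb F_2$. This requires the nonvanishing of each $\theta_w$ and of
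$$\sum_{w\in\mathcal W}\ \prod_{w'\in\mathcal W\setminus\{w\}}\theta_{w'}$$
for each nonempty set $\mathcal W$ of nonzero vectors. As a polynomial in $\theta$, this sum is nonzero: for $w\in\mathcal W$, the linear form $\theta_w$ divides every term but one. The product of all these polynomials is nonzero and has degree bounded in terms of $\nu$. So a suitable $\theta$ exists for large $q$, and exhaustive search finds it.

By linear independence, the values $\operatorname{Tr}(\zeta_i/\theta_w)$ can be prescribed arbitrarily for all $i$ and all $w\ne0$. Each nonzero $w$ has some $w_i=1$, so we can choose $\zeta$ such that
$$\psi(\zeta_w/\theta_w)f(w)=-|f(w)|\quad\text{for all }w\ne0.\tag{5}$$

For $a\ne0$ define $\varphi(a,x,y)\in\mathbb F_2^\nu$ by
$$\varphi_i(a,x,y)=\operatorname{Tr}\frac{\theta_i(xy+y^2)+\zeta_ix^2}{a}.$$
The vertex set is the additive group $\mathbb F^3\times\mathbb F_2^\nu$, with classes determined by the first coordinate. Two vertices are adjacent if their difference $(a,x,y,c)$ satisfies $a\ne0$ and $c+\varphi(a,x,y)\in\mathcal D$.

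The matrix $K^\times$ is translation invariant, so the characters $\psi(ua+v_1x+v_2y)(-1)^{w\cdot c}$ form an eigenbasis. The corresponding eigenvalue is
$$f(w)\sum_{a\ne0}\psi(ua)\sum_{x,y}\psi\Big(\frac{\theta_w(xy+y^2)+\zeta_wx^2}{a}+v_1x+v_2y\Big).\tag{6}$$
It is zero for $w=0$, which gives $K^\times\mathbf 1=0$.

Let $w\ne0$. Since $\psi(\theta_wy^2/a)=\psi(y\sqrt{\theta_w/a})$, the sum over $y$ vanishes unless $x=\sqrt{a/\theta_w}+av_2/\theta_w$, in which case it contributes a factor $q$. Substituting this $x$, the inner double sum equals
$$q\,\psi(\zeta_w/\theta_w)\,\psi(a\rho),\qquad\rho=\frac{\zeta_wv_2^2}{\theta_w^2}+\frac{v_1^2+v_1v_2}{\theta_w}.$$
By (5), the eigenvalue (6) is $-q|f(w)|\sum_{a\ne0}\psi(a(u+\rho))$. The last sum is $q-1$ or $-1$, so the eigenvalue is at most $2^\nu q$. □

### 4.3 Polynomial inapproximability

**Theorem 4** *Let $\beta_0=2/3$ if $\gamma$ is dyadic and $\beta_0=3/4$ otherwise. For every $\beta\in(\beta_0,1)$ there is $\tau>0$ such that it is NP-hard to distinguish $\omega_\gamma(G)\ge n-n^\beta$ from $\omega_\gamma(G)\le n^{1-\tau}$.*

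*Proof* We reduce from deciding whether $\alpha(H)\ge\kappa$, where $H$ has $m$ vertices, $m$ is large and $2\le\kappa\le m$. Fix a rational $\beta_1$ with $\beta_0<\beta_1<\min\{\beta,4/5\}$. The rational constant $\tau>0$ will be chosen small in terms of $\beta_0,\beta_1,\beta$.

We use $N=\Theta(m^{1/\tau})$ main vertices, divided into $q$ equal classes. If $\gamma$ is dyadic, the edges between classes are given by Lemma 5. Otherwise let $q=1$ and $K^\times=0$. Put
$$b=\lceil N^{\beta_1}\rceil,\qquad c=\min\{\gamma,1-\gamma\},\qquad\xi=\frac{cqb^2}{4N^2}=o(1).$$
Add a block $B_i$ of $b$ vertices for each vertex $i$ of $H$, so that $n=N+mb$. For small $\tau$ we have $mb\le N^\beta$ and $mb\le N^{1-2\tau}$.

Fill in the remaining pairs with the matrices of Lemma 4, using these densities:

- $\gamma-\xi$ inside each main class;
- $\gamma$ between all main vertices and all block vertices, using an $N\times mb$ submatrix of a matrix of order $N$;
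- $\gamma+c/(\kappa-\frac12)-c$ inside each $B_i$, and between $B_i$ and $B_{i'}$ for $ii'\in E(H)$;
- $\gamma+c/(\kappa-\frac12)$ between all other pairs of blocks.

All these numbers lie in $[0,1]$.

Let $S$ have $s_a$ vertices in class $a$ and $t_i$ vertices in $B_i$. Put $s=\sum_as_a$ and $t=\sum_it_i$, and let $x$ be the indicator vector of the main vertices of $S$. Then
$$K(S)=x^TK^\times x-\xi\sum_as_a^2+c\Big(\frac{t^2}{\kappa-\frac12}-\sum_it_i^2-2\sum_{ii'\in E(H)}t_it_{i'}\Big)+\mathcal E.\tag{7}$$
By Lemma 4, the classes, the pairs between main vertices and blocks, the blocks, and the diagonal contribute, in that order,
$$|\mathcal E|=O\Big(\big(N\sqrt{N/q}+N\sqrt{mb}+m^2b^{3/2}\big)\log N+n\Big).$$
Here $N\sqrt{N/q}=O(N^{2\beta_0})$. Also $x^TK^\times x\le O(N^{4/3})$ by Lemma 5. Since $\beta_1>\beta_0\ge2/3$, we can choose $\tau$ so small that
$$|\mathcal E|\le b^2N^{-3\tau},\qquad x^TK^\times x\le b^2N^{-3\tau}.$$

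If $\alpha(H)\ge\kappa$, take all main vertices and the blocks of an independent set of size $\kappa$. The first term of (7) is zero, the second is $-cb^2/4$, and the third is $cb^2\kappa/(2\kappa-1)\ge cb^2/2$. So this set is a quasi-clique, and $\omega_\gamma(G)\ge N\ge n-n^\beta$.

Suppose instead that $\alpha(H)\le\kappa-1$. The Motzkin–Straus theorem [13] states that
$$\sum_it_i^2+2\sum_{ii'\in E(H)}t_it_{i'}\ge t^2/\alpha(H),$$
so the third term of (7) is nonpositive. Since $\sum_as_a^2\ge s^2/q$, every quasi-clique satisfies
$$0\le K(S)\le-\frac{cb^2}4\Big(\frac sN\Big)^2+2b^2N^{-3\tau}.$$
Thus $s=O(N^{1-3\tau/2})$, and $|S|\le s+mb\le n^{1-\tau}$ for large $m$. □

### 4.4 The thresholds

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On graphs with $\operatorname{gap}(G)\le\omega_\gamma(G)^\beta$, the existence of a randomized PTAS is governed by the following table.*

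| Density | PTAS for $\beta<$ | No PTAS for $\beta>$ |
|---|---|---|
| dyadic $\gamma<1/2$ | **2/3** | **2/3** |
| $\gamma=1-1/j$, $j\ge3$ | **1/2** | **1/2** |
| other $\gamma<1/2$ | 2/3 | 3/4 |
| $\gamma=1/2$ | 1/2 | 2/3 |
| other $\gamma>1/2$ | 5/8 | 2/3 if dyadic, 3/4 otherwise |

*For $\beta>\beta_0$, with $\beta_0$ as in Theorem 4, even the ratio $n^{\tau}$ is unattainable for some $\tau>0$.*

*Proof* The algorithms are given by Theorem 2. For the lower bounds, apply Theorem 3 or 4 with an exponent $\beta'<\min\{\beta,1\}$. Since $\omega_{LP}(G)\le n$, a large instance with $\omega_\gamma(G)\ge n-n^{\beta'}$ has $\operatorname{gap}(G)\le n^{\beta'}\le\omega_\gamma(G)^\beta$. On such an instance, an algorithm of the stated quality would return a quasi-clique larger than any that exists in a negative instance. For the last assertion, take half the constant $\tau$ of Theorem 4. □

**Corollary 2** *For every $\gamma$ and $\varepsilon>0$, the deletion number $\delta_\gamma(G)$ can be approximated within $O(n^{1-\beta_\gamma+\varepsilon})$ in randomized polynomial time. Approximating it within $n^{1-\beta_\gamma-\varepsilon}$, for $0<\varepsilon<1-\beta_\gamma$, is NP-hard if $\gamma<1/2$ is dyadic or if $\gamma=1-1/j$ with $j\ge3$.*

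*Proof* Let $\delta=\delta_\gamma(G)$ and $0<\beta<\beta_\gamma$. The algorithm of Theorem 1 deletes at most $\min\{O(\delta^{1/\beta}),n\}=O(\delta n^{1-\beta})$ vertices. In the two stated cases, Theorems 3 and 4 make it NP-hard to distinguish $\delta\le n^{\beta'}$ from $\delta=\Omega(n)$, for every $\beta'\in(\beta_\gamma,1)$. □

*Remark 1* Suppose that $\gamma$ is part of the input but confined to a closed interval of positive length inside $(0,1/2)$. All constants in Sect. 3 can be chosen uniformly on this interval, and it contains a dyadic number. So, under the assumption of Corollary 1, the threshold is exactly $2/3$ for every such interval.

## 5 Concluding remarks

The additive gap of the LP relaxation of **F3** controls the approximability of the maximum quasi-clique problem. Gaps up to a fixed power of the optimum allow an approximation scheme. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have located the critical power for a dense set of densities below $1/2$ and for the densities $2/3,3/4,4/5,\dots$. These are complexity results: the scheme enumerates large tuples of vertices and is not proposed as a practical solver.

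The last three rows of the table in Corollary 1 remain open. For the remaining densities below $1/2$, it would suffice to extend Lemma 5 beyond dyadic $\gamma$. For non-Turán densities above $1/2$, the question is closely tied to whether the exponent $1/4$ in Lemma 1 can be attained at those densities. The case $\gamma=1/2$ seems to need a separate argument, because the reduction of Theorem 3 relies on having three sides.
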